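# Learning from Weak Supervision Is Equivalent to Label Leakage under Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity tuples and other weak annotations are meant to train a classifier while protecting the remaining labels once some labels are exposed. We prove that learnability and leakage are the same property. For any feature-independent release of information about binary labels, consider a class of VC dimension $d$ whose best classifier has edge $\gamma$. Up to constants, the class can be learned to excess balanced error $\epsilon$, modulo the class names, if and only if an attacker shown a random $\gamma^2$ fraction of the labels can infer the equivalent of $d/\epsilon^2$ further labels. The attacker sees no features, the constants do not depend on the release, and there are no logarithmic losses. We then determine the optimal sample complexity among all $m$-tuple schemes that are perfectly private against $t$ exposures. For fixed $m$, the best worst-case rate from $N$ instances is $(d/N)^{1/(2t+4)}$. The supervised rate returns when $m$ reaches order $t\gamma^{-2}\log(1/\gamma)$.

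## Introduction

Privacy is a standard reason for replacing individual labels with weaker supervision, such as similar pairs (Bao, Niu, and Sugiyama 2018) or label proportions (Applebaum et al. 2025). Wei et al. (2025) pointed out a weakness of similar pairs: exposing one label gives away the other. They proposed uncertain similarity triplets, in which an anchor shares its class with at least one of two companions. Their aim was full privacy under exposure together with the parametric learning rate.

However, the triplets give only partial protection. With balanced classes, exposing the anchor raises the chance of guessing a companion's label from $1/2$ to $2/3$. A better design might use larger tuples, overlapping tuples or randomized answers. This leaves the underlying question open: how much can be learned from an annotation that resists exposure?

We answer this question for all designs at once. The answer rests on an exchange rate: features with edge $\gamma$ are as useful for decoding an annotation as a $\gamma^2$ fraction of the true labels. Our contributions are these.

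(1) We prove that the optimal success probabilities of learning and of exposure attacks agree, after rescaling the parameters by constants (Theorem 5). The release may depend on all labels jointly.

(2) For independent tuples, we express the minimax sample complexity through one leakage function (Theorem 6). It shows that uncertain triplets and ordinary pairs differ only by constant factors.

(3) We determine the price of perfect privacy as a function of the tuple size and give a scheme that attains it (Theorem 8).

## Related Work

**Privacy of Weak Labels.** Busa-Fekete et al. (2024) bound the advantage of label inference attacks on randomized response and label proportions, and compare the utility of these mechanisms empirically. Wei et al. (2025) introduce the exposure scenario studied here without quantifying it. To our knowledge, neither an equivalence between leakage and learning nor the price of perfect exposure privacy was known.

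**Learning from Tuples and Aggregates.** Huang et al. (2025) give unbiased risk estimators for general label constraints, under a rank condition on the pointwise marginals. That condition fails for every perfectly private scheme. Wang, Tsamoura, and Roth (2023) give conditions for realizable learning from a function of several labels. Applebaum et al. (2025) obtain optimal rates for label proportions. Chen et al. (2026) extend such rates to overlapping groups with a hidden matching, with lower bounds on particular graphs. Their matching is adversarial, so their model is not a special case of ours. Our upper and lower bounds match separately for every release. Learning up to the class names follows Bao et al. (2022).

**Earlier Techniques.** Comparison with erasure channels is used by Samorodnitsky (2016) and Polyanskiy and Wu (2017), and Lemma 3 uses the usual coordinate replacement argument. Blum and Mitchell (1998) obtain noisy labels from a weak predictor on a conditionally independent view. Lemma 4 uses the standard Hellinger supermartingale and a maximal inequality in the manner of Rota (1962). Our leakage function is a variant of the EXIT function (Ashikhmin, Kramer, and ten Brink 2004). Hiding syndromes from partial observation is due to Ozarow and Wyner (1984). Theorem 8 also uses the orthogonality argument of Rao (1947) and the BCH construction of limited independence (Alon, Babai, and Itai 1986).

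## Methodology

We first define learning and leakage. Three lemmas then lead to their equivalence, which we apply to tuples and to perfect privacy.

### Preliminaries

**Ordinary Classification.** Labels $y\in\{\pm1\}$ have known priors $\pi_\pm\in(0,1)$. The class-conditional laws $P_\pm$ are unknown, and $P=\pi_+P_++\pi_-P_-$. Define the standardized label by
$$\xi(+1)=\sqrt{\pi_-/\pi_+},\qquad \xi(-1)=-\sqrt{\pi_+/\pi_-},$$
and fix $K\ge\max|\xi|$. Put $\kappa(f)=\mathbb E[\xi(y)f(x)]$. A classifier $f$ with values $\pm1$ has balanced error $\frac12-\kappa(f)/(4\sqrt{\pi_+\pi_-})$, which is the ordinary error when $\pi_+=1/2$.

Let $\mathcal F$ be a class of VC dimension $d\ge1$, satisfying the usual measurability conditions. Its *edge* is $\kappa^*=\sup_{f\in\mathcal F}|\kappa(f)|$. A classifier $\hat f$ is *$\epsilon$-accurate* if $|\kappa(\hat f)|\ge\kappa^*-\epsilon$. The absolute value is needed because similarity data may not identify which class is positive.

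**Label Releases.** A *release* is any known joint law of $\mathbf y\in\{\pm1\}^N$ and a discrete annotation $Z$. Given $(\mathbf y,Z)$, the features $x_i\sim P_{y_i}$ are independent. The labels need not be independent, so sampling tuples conditionally on a constraint is included. We write $\xi_i=\xi(y_i)$.

A learner sees $Z$, the features, and $N_U$ independent unlabeled points from $P$. Define
$$\mathrm{Learn}(\epsilon,\gamma)=\sup_{\text{learners}}\ \inf_{P_\pm:\ \kappa^*\ge\gamma}\Pr[\hat f\text{ is $\epsilon$-accurate}].$$
The choice $\gamma=\epsilon$ gives unrestricted agnostic learning, since every classifier is $\epsilon$-accurate when $\kappa^*\le\epsilon$.

**Constants.** Fix a tolerance $\delta\in(0,1/10]$. Positive constants $c,C$ depend only on $K$ and $\delta$, and may change between occurrences. The term $O(\delta)$ is an absolute multiple of $\delta$. All procedures may use independent random coins.

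### Learning and Leakage under Exposure

**Definition 1 (Exposure Attack).** *At exposure rate $p$, each index enters a set $S$ independently with probability $p$. An attacker sees $(Z,S,\mathbf y_S)$ and outputs $b\in\mathbb R^N$, with $\|b\|_2\le1$ and $b_i=0$ on $S$. We write $\mathrm{Leak}(p,\Lambda)$ for the supremum of*
$$\Pr\big[\langle b,\xi\rangle\ge\sqrt\Lambda\,\big]$$
*over attackers and exposure rates at most $p$.*

The score $\Lambda$ is an effective number of inferred labels. For balanced classes, it is reached by knowing $\Lambda$ hidden labels, or by guessing $n$ of them with accuracy $\frac12(1+\sqrt{\Lambda/n})$.

**Channels and Tests.** Features and exposed labels are both noisy views of $\mathbf y$. A *channel* $W$ is a pair of laws $W_\pm$ on a finite set. With $W_0=\pi_+W_++\pi_-W_-$, we have
$$W_y(v)=\big(1+\xi(y)g(v)\big)W_0(v),\qquad g(v)=\mathbb E[\xi(y)\mid v].$$
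Its *strength* is $\mathbb E_{W_0}g^2\le1$. The channel $W^\theta$ runs $W$ with probability $\theta$ and otherwise outputs a blank. This multiplies the strength by $\theta$. Exposure at rate $p$ is the channel $\mathrm{Id}^p$, of strength $p$.

Apply a channel independently to all labels, obtaining $V=(V_i)$. Let $\mathbb P$ be the resulting law. Under the reference law $\mathbb Q$, the annotation keeps its law, and the $V_i$ are i.i.d. from $W_0$ and independent of $Z$.

- A *$(D,\beta)$-test* is an event $T$, decided from $(Z,V)$, with $\mathbb Q(T)\le e^{-D}$ and $\mathbb P(T)\ge\beta$.
- A *$(\Lambda,\beta)$-attack* through $W^\theta$ is a vector $b(Z,V)$ of norm at most one, supported on the blanks, with $\mathbb P(\langle b,\xi\rangle\ge\sqrt\Lambda)\ge\beta$.

**Lemma 2.** *Suppose there is a $(\Lambda,\beta)$-attack through a channel of strength $s$, and let $p\le1$ satisfy $p\Lambda\ge C$. Modify the channel by also revealing the label at each blank with probability $p$. The new channel has strength at most $s+p$ and admits a $(cp\Lambda,\beta-2\delta)$-test.*

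Appendix A gives the proof. The next lemma shows that only the strength of a channel matters.

**Lemma 3.** *Let $C_0=4(1+K^2)^{3/2}$, and suppose the strength of $W'$ is at least $C_0$ times that of $W$. For every release, $\mathrm{KL}(\mathbb P\|\mathbb Q)$ is at least as large for $W'$ as for $W$. If $W$ admits a $(D,\beta)$-test with $D\ge C$, then $W'$ admits a $(cD,\beta-O(\delta))$-test.*

Appendix B gives the proof. A test can detect arbitrarily complicated dependence among the observed coordinates. The main step is to turn it into predictions of individual unobserved labels.

**Lemma 4.** *Let $W=(W_0,g)$ have strength $\rho^2>0$. If $W^{1/4}$ admits a $(D,\beta)$-test with $D\ge C$, there is a $(cD/\rho^2,\beta-O(\delta))$-attack through $W^{1/2}$. The same attack keeps this guarantee when $W$ is replaced by any channel $(W_0,ag)$ with $1\le a\le2$.*

Appendix C gives the proof. We can now state the main result.

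**Theorem 5.** *For every release, every class of VC dimension $d$, and all $0<\epsilon\le\gamma\le c$, the following hold.*

*(a) If $N_U\ge CN$, then*
$$\mathrm{Learn}(\epsilon,\gamma)\ \ge\ \mathrm{Leak}\big(c\gamma^2,\ Cd/\epsilon^2\big)-\delta .$$

*(b) If $d\ge C$, then for every $N_U$,*
$$\mathrm{Learn}(\epsilon,\gamma)\ \le\ \mathrm{Leak}\big(C\gamma^2,\ cd/\epsilon^2\big)+\delta .$$

Appendices D and E give the proof. The learner in (a) sees no exposed labels and outputs a member of $\mathcal F$. The attacker in (b) sees no features, and the bound covers improper learners. Some condition on $d$ is needed in (b), because the class $\{f,-f\}$ requires no data.

### Sample Complexity of Tuple Supervision

An *$m$-tuple scheme* is a release on $m$ labels, repeated independently $n$ times, so that $N=nm$. Let $N^*(\epsilon,\gamma)$ be the least such $N$ with $\mathrm{Learn}(\epsilon,\gamma)\ge2/3$, given $CN$ unlabeled points. For one tuple exposed at rate $p$, define
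$$L(p)=\frac1m\sum_{i=1}^m\mathbb E\Big[\mathbb E\big[\xi_i\mid Z,S,\mathbf y_{S\setminus\{i\}}\big]^2\Big].$$
This is the mean squared change in the attacker's belief about one label. By Jensen's inequality it is nondecreasing in $p$.

**Theorem 6.** *For every tuple scheme, $d\ge C$ and $0<\epsilon\le\gamma\le c$,*
$$\frac{c\,d}{\epsilon^2L(C\gamma^2)}\ \le\ N^*(\epsilon,\gamma)\ \le\ \frac{C\,(d/\epsilon^2+m)}{L(c\gamma^2)} .$$

Appendix F gives the proof. The term $m$ matters only when one tuple is larger than an entire supervised training set.

### The Price of Perfect Privacy

**Definition 7 (Perfect Exposure Privacy).** *A scheme is $t$-private if, given $Z$, any $t+1$ labels of a tuple are i.i.d. with law $\pi$.*

Equivalently, the annotation and up to $t$ exposed labels leave the posterior of each other label equal to its prior. The case $t=1$ formalizes the goal of Wei et al. (2025). Let $N^*_{t,m}$ be the minimum of $N^*(\epsilon,\gamma)$ over all $t$-private $m$-tuple schemes, and put
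$$\Pi(a)=\max\Big\{1,\ \frac{m^{\lceil t/2\rceil}}{(e^a-1)^{t+1}}\Big\}.$$

**Theorem 8.** *Let $t\ge1$, $d\ge C$, $0<\epsilon\le\gamma\le c$ and $t+2\le m\le d/\epsilon^2$.*

*(a) With constants $c_t,C_t$ that may also depend on $t$,*
$$c_t\,\frac d{\epsilon^2}\,\Pi(Cm\gamma^2)\ \le\ N^*_{t,m}\ \le\ C_t\,\frac d{\epsilon^2}\,\Pi(c_tm\gamma^2).$$
*One explicit scheme attains the upper bound for all $\mathcal F$, $\epsilon$ and $\gamma$.*

*(b) With constants independent of $t$,*
$$
\begin{aligned}
m\ge Ct\gamma^{-2}\ln(1/\gamma)&\ \Longrightarrow\ N^*_{t,m}\le Cd/\epsilon^2,\\
m\le ct\gamma^{-2}\ln(1/\gamma)&\ \Longrightarrow\ N^*_{t,m}\ge c\,\gamma^{-t/8}d/\epsilon^2 .
\end{aligned}
$$

Appendix G gives the proof. For unrestricted agnostic learning with fixed $t$ and $m\le\epsilon^{-2}$, part (a) reads
$$N^*_{t,m}\asymp\frac{d}{m^{\lfloor t/2\rfloor+1}\,\epsilon^{2t+4}} .$$
Thus no fixed tuple size combines perfect privacy with the parametric worst-case rate. The best rate for private triplets is $(d/N)^{1/6}$.

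## Comparison of Annotation Schemes

Table 1 evaluates the results on several schemes, with $\Delta=\pi_+-\pi_-$. The first three rows are computed in Appendix H, and the last two follow from Theorem 8.

| Scheme | $1$-private | $N^*\epsilon^2/d$, up to constants |
|---|---|---|
| Similar pairs | No | $1/(\Delta^2+\gamma^2)$ |
| Uncertain similarity triplets | No | $1/(\Delta^2+\gamma^2)$ |
| Label proportions | No | $m$ |
| Best private triplets | Yes | $\gamma^{-4}$ |
| Best private tuples, $m\ge C\gamma^{-2}\ln(1/\gamma)$ | Yes | $1$ |

*Table 1: Cost relative to supervised learning, for $m\le d/\epsilon^2$.*

The third instance in an uncertain triplet changes both $L(p)$ and the sample complexity by only constant factors. The triplets remain learnable at $\pi_+=1/2$, where the estimator of Wei et al. (2025) is undefined. Their optimal worst-case rate there is $(d/N)^{1/4}$.

## Conclusion

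A release of binary labels supports learning exactly to the extent that it leaks under exposure at a rate of order $\gamma^2$. Perfect privacy against $t$ exposures is therefore cheap only when tuples are so large that such a fraction far exceeds $t$ labels. The critical tuple size has order $t\gamma^{-2}\log(1/\gamma)$.

## A. Proof of Lemma 2

The newly revealed labels add at most $p\,\mathbb E_\pi\xi^2=p$ to the strength. Compute $b$ from the old outputs, and let $b_S$ be its restriction to the newly revealed set. Take
$$T=\Big\{\langle b_S,\xi\rangle>\tfrac12\sqrt{\delta p\Lambda}\,\|b_S\|\Big\}.$$

Under $\mathbb Q$, given $b$ and $S$, the revealed labels are i.i.d. from $\pi$. Hoeffding's inequality gives $\mathbb Q(T)\le\exp(-\delta p\Lambda/(8K^2))$.

Under $\mathbb P$, condition on $(\mathbf y,b)$ with $\langle b,\xi\rangle\ge\sqrt\Lambda$. Then $\langle b_S,\xi\rangle$ has mean at least $p\sqrt\Lambda$ and variance at most $K^2p$. It exceeds $p\sqrt\Lambda/2$ except with probability $4K^2/(p\Lambda)\le\delta$. By Markov's inequality, $\|b_S\|^2\le p/\delta$ except with probability $\delta$. These two events imply $T$. ∎

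## B. Proof of Lemma 3

The likelihood ratio $M=d\mathbb P/d\mathbb Q$ is
$$M(z,v)=\mathbb E\Big[\prod_i\big(1+\xi_ig(v_i)\big)\Bigm| Z=z\Big].$$
The same formula applies when different coordinates use different channels. With everything except $v_i$ fixed, $M=A(1+ag(v_i))$, where $A\ge0$ and $a\in[\xi(-1),\xi(+1)]$. Neither $A$ nor $a$ depends on the $i$-th channel. Since $\xi(-1)\xi(+1)=-1$, we have $ag\in[-1,K^2]$.

For $0<\eta\le1/2$, put $\phi(x)=1+(1-\eta)x-(1+x)^{1-\eta}$. Then
$$\eta x^2/C_0\le\phi(x)\le\eta x^2\qquad(-1\le x\le K^2).$$
The lower bound follows from $\phi''(x)=\eta(1-\eta)(1+x)^{-1-\eta}$. For the upper bound, $\phi''$ is decreasing, so $\phi(x)/x^2$ is decreasing, and $\phi(-1)=\eta$.

As $g$ and $g'$ have mean zero,
$$\mathbb E(1+ag')^{1-\eta}\le1-\eta a^2\,\mathbb Eg'^2/C_0\le1-\eta a^2\,\mathbb Eg^2\le\mathbb E(1+ag)^{1-\eta}.$$
Replacing the channels one coordinate at a time gives
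$$\mathbb E_{\mathbb Q'}M'^{\,1-\eta}\le\mathbb E_{\mathbb Q}M^{1-\eta}.\tag{1}$$
Subtracting from one, dividing by $\eta$ and letting $\eta\to0$ proves the KL claim.

For the test, take $\eta=\ln(1/\delta)/D\le\delta$. Hölder's inequality on $T$ and on its complement bounds the right side of (1) by
$$e^{-\eta D}+(1-\beta)^{1-\eta}\le1-\beta+2\delta .$$
Let $T'=\{M'>e^{\delta/\eta}\}$. Then $\mathbb Q'(T')\le e^{-\delta/\eta}=e^{-cD}$, and
$$\mathbb P'(T'^c)\le e^\delta\,\mathbb E_{\mathbb Q'}M'^{\,1-\eta}\le1-\beta+O(\delta).\qquad∎$$

## C. Proof of Lemma 4

Assume $\beta>\delta$, since otherwise there is nothing to prove. Then $\delta\le(1+K^2)^Ne^{-D}$, so $N$ is large when $D$ is. Put $h=g/\rho$. We first build an attack that depends only on $T$, $W_0$ and $h$.

**Step 1: predictions from the test.** Split the nonblank indices into $A$ and $B$ by fair coins, and let $H$ be the set of blanks. These sets have rates $1/4$, $1/4$ and $1/2$. Apply $T$ to the outputs on $A$.

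Reveal the pairs $(i,V_i)$, $i\in A$, in random order. Let $\mathcal G_s$ consist of $Z$, the coins of $T$, the three set sizes, and the first $s$ pairs. Let $I_s$ be the $N-s$ indices not yet revealed.

Put $M_s=\mathbb Q(T\mid\mathcal G_s)$. For $s<|A|$, let $r_s(i,v)$ be the value of $M_{s+1}/M_s$ when the next pair is $(i,v)$, with $r_s=1$ if $M_s=0$. It has mean one under $\mathrm{Unif}(I_s)\otimes W_0$. Define
$$b^s_i=\mathbb E_{W_0}\Big[h\cdot\big(\sqrt{r_s(i,\cdot)}-1\big)\Big]\quad(i\in I_s),$$
and $b^s_i=0$ elsewhere. Let $a^s=b^s/\|b^s\|$, or zero if $b^s=0$.

Under $\mathbb P$, given $(\mathbf y,\mathcal G_s)$, the next pair has density $1+\rho\xi_ih(v)$ with respect to $\mathrm{Unif}(I_s)\otimes W_0$. Under the latter law, $\mathbb E\sqrt{r_s}=1-\frac12\mathbb E(\sqrt{r_s}-1)^2$. Cauchy–Schwarz gives $(b_i^s)^2\le\mathbb E_{W_0}(\sqrt{r_s(i,\cdot)}-1)^2$. Therefore
$$\mathbb E_{\mathbb P}\big[\sqrt{r_s}\mid\mathbf y,\mathcal G_s\big]\le1+\frac{\rho\langle b^s,\xi\rangle-\frac12\|b^s\|^2}{N-s}\le\exp\Big(\frac{\rho^2\langle a^s,\xi\rangle^2}{2(N-s)}\Big).$$

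Write $\Sigma=\sum_{s<|A|}\rho^2\langle a^s,\xi\rangle^2/(N-s)$. Iterating the last bound gives $\mathbb E_{\mathbb P}\big[e^{-\Sigma/2}\prod_s\sqrt{r_s}\big]\le1$. On $T$ we have $\prod_sr_s=1/M_0$. Also $\mathbb E_{\mathbb P}M_0=\mathbb Q(T)\le e^{-D}$, because $\mathcal G_0$ has the same law under both measures. Two applications of Markov's inequality show that, with probability at least $\beta-2\delta$,
$$\Sigma\ge D-3\ln(1/\delta)\ge D/2.\tag{2}$$

**Step 2: combining the predictions.** Let $R$ be the matrix with rows $a^s/\sqrt N$, so that its operator norm is at most one. Put
$$\mu_s=\frac{\sqrt N}{N-s}\langle a^s,\xi\rangle,\qquad w_i=h(V_i)\mathbf 1_{i\in B},\qquad \xi^H_i=\xi_i\mathbf 1_{i\in H}.$$
On the event (2), $\rho^2\|\mu\|^2\ge D/2$.

Given $(\mathbf y,\mathcal G_s)$, each of $B$ and $H$ is a uniform subset of $I_s$ of its given size. Hence $(Rw)_s$ has conditional mean $\rho|B|\mu_s/N$, and $(R\xi^H)_s$ has conditional mean $|H|\mu_s/N$. A sum of numbers $c_i$ over a uniform subset of fixed size has variance at most $\sum c_i^2$. Since $\mathbb E[h(V_i)^2\mid y_i]\le1+K^2$, both conditional variances are at most $3K^2/N$.

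Sum over $s$ and apply Markov's inequality. Except with probability $O(\delta)$, we have $|B|,|H|\ge N/8$ and
$$\Big\|Rw-\rho\tfrac{|B|}N\mu\Big\|\le C,\qquad\Big\|R\xi^H-\tfrac{|H|}N\mu\Big\|\le C.$$
If (2) also holds and $D$ is large, the unit vector $u=Rw/\|Rw\|$ satisfies $\langle u,\mu\rangle\ge\|\mu\|/2$. Output the restriction $b$ of $R^\top u$ to $H$. Then $\|b\|\le1$, and since $\rho\le1$,
$$\langle b,\xi\rangle=\langle u,R\xi^H\rangle\ge\|\mu\|/16-C\ge c\sqrt D/\rho .$$

**Step 3: unknown $a$.** Let $\mathsf N_\theta$ average a function over the following operation: keep each nonblank output with probability $\theta$, and otherwise resample it from $W_0$. This operation multiplies $g$ by $\theta$.

Take independent uniform variables $U_i\in[0,1]$, and condition on them, on $Z$, on the coins of $T$ and on the blank set. Under $\mathbb Q$, the conditional probability of $T$ given $(V_i)_{U_i\le\theta}$ is a martingale in $\theta$. Its average over the $U_i$ is $\mathsf N_\theta\mathbf 1_T$. The inequalities of Doob and Jensen give
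$$\mathbb E_{\mathbb Q}\sup_\theta(\mathsf N_\theta\mathbf 1_T)^2\le4e^{-D}.$$

Thus $T^*=\{\sup_\theta\mathsf N_\theta\mathbf 1_T\ge\delta\}$ has $\mathbb Q(T^*)\le4e^{-D}/\delta^2\le e^{-D/2}$. Under the channel $(W_0,ag)$, the function $\mathsf N_{1/a}\mathbf 1_T$ has mean at least $\beta$, so $T^*$ has probability at least $\beta-\delta$. All these channels share $W_0$ and $h$, and have strength at most $4\rho^2$. Applying Steps 1 and 2 to $T^*$ completes the proof. ∎

## D. Proof of Theorem 5(a)

We use three standard facts about VC classes (Haussler 1995; van der Vaart and Wellner 1996, Chapter 2).

- Under any law, $\mathcal F$ has a $2^{-j}$-cover in disagreement probability by $e^{Cdj}$ of its members, for each $j\ge1$.
- With probability $1-\delta$, an i.i.d. sample of size $n$ estimates all disagreement probabilities within $C\sqrt{d/n}$.
- For independent $x_i$ and fixed $b$, symmetrization and the entropy integral for the measure with weights $b_i^2/\|b\|^2$ give
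$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ib_i\big(f(x_i)-\mathbb Ef(x_i)\big)\Big|\le C\|b\|\sqrt d.\tag{3}$$

Let $p=c_1\gamma^2$ and $\Lambda=C_1d/\epsilon^2$. We fix $c_1$ in Step 3 and take $C_1$ large at the end. No other constant depends on $C_1$. Suppose an exposure attack at rate at most $p$ reaches score $\Lambda$ with probability $\beta>0$. Then $N\ge\Lambda/K^2$. Split the unlabeled points into three batches of size $N'\ge CN$.

**Step 1: attacks through binary channels.** Let $W_{q,\rho}$ output a bit that equals one with probability $q+\rho\sqrt{q(1-q)}\,\xi(y)$. Its strength is $\rho^2$. Put $\rho_0^2=8C_0p$.

For each $q$ and sign $\varsigma$, Lemmas 2, 3 and 4 in turn give one $(c\Lambda,\beta-O(\delta))$-attack through $W_{q,\rho}^{1/2}$ that works whenever $\varsigma\rho\in[\rho_0,2\rho_0]$. Resampling the bits as in Appendix C multiplies $\rho$ by any chosen $2^{-l}$. So for each integer $l\ge0$ there is such an attack for the range
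$$\varsigma\rho\in[2^l\rho_0,\,2^{l+1}\rho_0].\tag{4}$$
If no valid channel has these parameters, let the attack output zero.

**Step 2: a weakly informative set.** Let $J=\lceil\log_2(16K/\gamma)\rceil$. For $1\le j\le J$, let $\mathcal F_j$ be a $2^{-j}$-cover for the empirical law of the first batch. Let $\mathcal F_0$ contain only the constant $-1$. Let $\mathcal E_j$ consist of the sets $\{f>f'\}$ and $\{f<f'\}$, where $f\in\mathcal F_j$ and $f'\in\mathcal F_{j-1}$ have empirical disagreement at most $3\cdot2^{-j}$. Then $|\mathcal E_j|\le e^{Cdj}$.

With probability $1-\delta$, all disagreements within $\mathcal F$ are estimated within $2^{-J}$. In that case $P(E)\le4\cdot2^{-j}$ for every $E\in\mathcal E_j$.

Choose $f^*\in\mathcal F$ with $|\kappa(f^*)|\ge\gamma/2$, and let $f_j\in\mathcal F_j$ approximate it. Then $|\kappa(f_J)|\ge\gamma/2-4K2^{-J}\ge\gamma/4$, while $\kappa(f_0)=0$. Telescoping shows that some $j$ and $E\in\mathcal E_j$ satisfy $|\kappa(\mathbf 1_E)|\ge c\gamma2^{-j/4}$. For this pair, $u=2^{j/2}\mathbf 1_E$ has
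$$|\kappa(u)|\ge c\gamma2^{j/4}.\tag{5}$$

**Step 3: candidate weights.** Choose a random index set $A$ at rate $1/2$. A *candidate* is a tuple $\alpha=(j,E,\varsigma,l)$ with $E\in\mathcal E_j$ and $0\le l\le\log_2(1/\rho_0)$. Write $u_\alpha=2^{j/2}\mathbf 1_E$.

For each $i\in A$, draw a bit with mean $(\mathbf 1_E(x_i)+2^{-j})/4$. Let $\hat q$ be the estimate of $q=(P(E)+2^{-j})/4$ from the second batch. Run the attack with parameters $(\hat q,\varsigma,l)$ on these bits.

Consider the pair in (5). Given its label, a bit has mean $q+\xi(y)\kappa(\mathbf 1_E)/4$, which lies in $[2^{-j}/4,3/8]$. With probability $1-\delta$,
$$|\hat q-q|\le C\sqrt{2^{-j}/N'}\le2^{-j}/8.$$
Replacing $q$ by $\hat q$ then changes each bit's law by $\chi^2$-divergence at most $C/N'$. So it changes the joint law, including $(\mathbf y,Z)$, by total variation at most $\delta$.

The resulting channel is $W_{\hat q,\rho}$ with $\rho=\kappa(\mathbf 1_E)/(4\sqrt{\hat q(1-\hat q)})$. Since $\hat q(1-\hat q)\asymp2^{-j}$, we have $|\rho|\asymp|\kappa(u)|$. By (5), we can fix $c_1$ so that $|\rho|\ge\rho_0$. Then some candidate $\alpha^*$ satisfies (4), and its attack reaches score $c\Lambda$ with probability $\beta-O(\delta)$.

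In every candidate's output, set to zero the entries exceeding $C/\sqrt\Lambda$ in absolute value. This changes the inner product with $\xi$ by at most $K\sqrt\Lambda/C$. Call the result $b^\alpha$, and put $s_\alpha=\langle b^\alpha,\xi\rangle$. With probability $\beta-O(\delta)$,
$$s^*:=|s_{\alpha^*}|\ge c\sqrt\Lambda,\qquad k^*:=|\kappa(u_{\alpha^*})|\ge c\gamma\max\{2^{j/4},2^l\},\tag{6}$$
where $j$ and $l$ are those of $\alpha^*$.

**Step 4: selection.** Condition on $\mathbf y$ and on everything used so far, and assume (6). The features outside $A$ are still independent. Let $x_i'$ be points of the third batch and $\zeta_i\in\{0,1\}$ fair coins. Define
$$G(\alpha,\alpha')=2\sum_i\zeta_ib_i^\alpha\big(u_{\alpha'}(x_i)-u_{\alpha'}(x_i')\big),\qquad\tilde s_\alpha=2\sum_i(1-\zeta_i)b_i^\alpha\xi_i .$$

The first sum has mean $s_\alpha\kappa(u_{\alpha'})$. Its variance is at most $C$, because $\mathbb E_Pu_{\alpha'}^2\le4$ and $P_y\le(1+K^2)P$. Its terms are bounded by $C\sqrt{\gamma/d}$. Every candidate has $dj+l\le Cd\ln(2/\gamma)$, so at these confidence levels the linear term in Bernstein's inequality is at most a constant times the square-root term.

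Put $\tau_\alpha=C\sqrt{dj+l}$. Apply Bernstein's inequality to $G$, Hoeffding's inequality to $\tilde s$, and a union bound. With probability $1-\delta$, all candidates satisfy
$$|G(\alpha,\alpha')-s_\alpha\kappa(u_{\alpha'})|\le\tau_\alpha+\tau_{\alpha'},\qquad|\tilde s_\alpha-s_\alpha|\le\tau_\alpha .$$
For large $C_1$, (6) gives $s^*k^*\ge24\tau_{\alpha^*}$ and $\max_\alpha\tau_\alpha\le s^*/8$.

Choose $(\hat\alpha,\hat\alpha')$ to maximize $|G(\alpha,\alpha')|-2\tau_\alpha-2\tau_{\alpha'}$. Write $s=|s_{\hat\alpha}|$, $k=|\kappa(u_{\hat\alpha'})|$ and $\tau=\tau_{\hat\alpha'}$. Comparison with $(\alpha^*,\alpha^*)$ gives $sk-\tau\ge\frac34s^*k^*$. If $k\le k^*$, then $s\ge\frac34s^*$. Otherwise, comparison with $(\alpha^*,\hat\alpha')$ gives
$$3sk\ge sk+2\tau\ge s^*k-3\tau_{\alpha^*}\ge\tfrac78s^*k.$$
In both cases $s\ge s^*/4$, and hence $|\tilde s_{\hat\alpha}|\ge s^*/8$.

**Step 5: the classifier.** The pairs $(x_i,x_i')$ with $i\notin A$ and $\zeta_i=0$ are unused. Put
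$$\hat\kappa(f)=2\sum_i(1-\zeta_i)b_i^{\hat\alpha}\big(f(x_i)-f(x_i')\big).$$
Its conditional mean is $\tilde s_{\hat\alpha}\kappa(f)$. By (3), with probability $1-\delta$,
$$\sup_{f\in\mathcal F}\big|\hat\kappa(f)/\tilde s_{\hat\alpha}-\kappa(f)\big|\le C\sqrt{d/\Lambda}\le\epsilon/2.\tag{7}$$
A maximizer $\hat f$ of $|\hat\kappa|$ is then $\epsilon$-accurate. The overall success probability is $\beta-O(\delta)$, and rescaling $\delta$ completes the proof. ∎

## E. Proof of Theorem 5(b)

Let $r=\lfloor(d-3)/2\rfloor$. Choose shattered points $z_\circ$, $a_\omega$ and $z_{j,\omega}$, for $j\le r$ and $\omega=\pm1$. Give them $P$-masses $3/8$, $1/4$ and $1/(16r)$ each, respectively. For $\sigma\in\{\pm1\}^r$, set $P_y=(1+\xi(y)g_\sigma)P$, where
$$g_\sigma(z_\circ)=0,\qquad g_\sigma(a_\omega)=2\gamma\omega,\qquad g_\sigma(z_{j,\omega})=16\epsilon\sigma_j\omega .$$
These are probability laws when $\gamma\le c$. For a classifier $\hat f$, put $\hat\sigma_j=(\hat f(z_{j,1})-\hat f(z_{j,-1}))/2$. Then
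$$\kappa(\hat f)=\gamma\,\frac{\hat f(a_1)-\hat f(a_{-1})}2+\frac{2\epsilon}r\sum_j\sigma_j\hat\sigma_j .$$
So $\kappa^*=\gamma+2\epsilon$, and $\epsilon$-accuracy implies the event $T=\{|\sum_j\sigma_j\hat\sigma_j|\ge r/2\}$.

Take a learner with worst-case success probability $\beta$, and draw $\sigma$ uniformly. The features can be generated as follows.

1. Choose a set $I$ at rate $1/2$, independently of the release.
2. For $i\notin I$, set $x_i=a_\omega$ with probability $(1+2\gamma\omega\xi_i)/2$.
3. For $i\in I$, draw $j_i$ uniformly and draw $V_i$ from $W^{1/4}$, where $W$ outputs $\omega$ with probability $(1+16\epsilon\omega\xi_i)/2$. Set $x_i=z_\circ$ if $V_i$ is blank, and $x_i=z_{j_i,\sigma_{j_i}V_i}$ otherwise.

Fix $I$, and regard $(Z,(x_i)_{i\notin I})$ as an annotation of $\mathbf y_I$. Treat $\sigma$, the $j_i$ and the unlabeled data as coins. Under $\mathbb Q$ the nonblank $V_i$ are independent uniform signs, so the learner's input is independent of $\sigma$. Hoeffding's inequality gives $\mathbb Q(T)\le2e^{-r/8}$. Thus $T$ is a $(cd,\beta_I)$-test, where $\mathbb E\beta_I\ge\beta$.

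Lemma 4 gives a $(cd/\epsilon^2,\beta_I-O(\delta))$-attack through $W^{1/2}$ on $I$. Averaging over $I$ gives a $(cd/\epsilon^2,\beta-O(\delta))$-attack on the original release. Its channel shows the point $a_\omega$ with probability $1/2$, an output of $W$ with probability $1/4$, and a blank otherwise. Its strength is $2\gamma^2+64\epsilon^2\le66\gamma^2$.

Lemma 2 with rate $\gamma^2$ gives a $(c\gamma^2d/\epsilon^2,\beta-O(\delta))$-test for a channel of strength at most $67\gamma^2$. Put $p=67C_0\gamma^2$ and $W'=\mathrm{Id}^{4p}$, treating the blank of $W'$ as an ordinary symbol. Lemma 3 transfers the test to $(W')^{1/4}$. Lemma 4 then gives a $(cd/\epsilon^2,\beta-O(\delta))$-attack through $(W')^{1/2}$. All size conditions hold because $\gamma^2d/\epsilon^2\ge d\ge C$.

An attacker with exposure rate $2p$ can simulate this last channel, and all its blanks are unexposed. Rescaling $\delta$ completes the proof. ∎

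## F. Proof of Theorem 6

Fix $\delta$ to be a small absolute constant. Let $\Phi(p)$ be $\mathrm{KL}(\mathbb P\|\mathbb Q)$ for one tuple exposed at rate $p$. Differentiating the average over $S$ and using the chain rule gives
$$\Phi'(p)=\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_i\mid Z,S,\mathbf y_{S\setminus\{i\}})\,\big\|\,\pi\big).$$
A law on $\{\pm1\}$ under which $\xi$ has mean $b$ has divergence from $\pi$ between $2\pi_+\pi_-b^2$ and $b^2$, by Pinsker's inequality and $\mathrm{KL}\le\chi^2$. Since $L$ is nondecreasing,
$$c\,mp\,L(p/2)\le\Phi(p)\le mp\,L(p).\tag{8}$$

**Lower bound.** If $\mathrm{Learn}\ge2/3$, Theorem 5(b) gives $\mathrm{Leak}(p,\Lambda)>1/2$ for $p=C\gamma^2$ and $\Lambda=cd/\epsilon^2$. Lemma 2 gives a $(cp\Lambda,1/4)$-test for two rounds of exposure. These amount to exposure at a rate $p'\le2p$ together with independent coins. By data processing and (8),
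$$cp\Lambda/4-\ln2\le n\Phi(p')\le2pNL(2p).$$
As $p\Lambda\ge cd$ is large, $NL(2p)\ge c\Lambda$.

**Upper bound.** Let $p=c\gamma^2\le1/2$ and $\Lambda=Cd/\epsilon^2$. In every tuple, put $b_i=\mathbf 1_{i\notin S}\,\mathbb E[\xi_i\mid Z,S,\mathbf y_S]$. Then
$$\mathbb E\|b\|^2=\mathbb E\langle b,\xi\rangle=(1-p)NL(p)=:B.$$
Independence across tuples and Cauchy–Schwarz within tuples give $\mathrm{Var}\langle b,\xi\rangle\le K^2mB$. If $B\ge C(\Lambda+m)$, then with probability $1-2\delta$ we have $\langle b,\xi\rangle\ge B/2$ and $\|b\|^2\le B/\delta$. So $b/\|b\|$ reaches score $\Lambda$, and Theorem 5(a) applies. ∎

## G. Proof of Theorem 8

Put $k=t+1$ and $\ell=\lceil t/2\rceil=\lfloor k/2\rfloor$. By Theorem 6 and $m\le d/\epsilon^2$, it suffices to bound the largest possible $L(p)$.

**Step 1: every private scheme.** Write $\xi_T=\prod_{i\in T}\xi_i$ and $w_j=\sum_{|T|=j}\mathbb E\big[\mathbb E[\xi_T\mid Z]^2\big]$. Privacy gives $w_j=0$ for $1\le j\le k$. From $\mathrm{KL}\le\chi^2$ we get $\Phi(p)\le\sum_{j>k}w_jp^j$.

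Given $Z$, the functions $\xi_R$ with $|R|=\ell$ are orthonormal, because $2\ell\le k$. For $|T|=j-\ell$, Bessel's inequality gives
$$\sum_{|R|=\ell,\ R\cap T=\emptyset}\mathbb E[\xi_T\xi_R\mid Z]^2\le K^{2j}.$$
Summing over $T$ gives $\binom j\ell w_j\le K^{2j}\binom m{j-\ell}$, so $w_j\le\ell!\,m^{-\ell}(K^2m)^j/j!$. With $a=2K^2mp$ and $p\le1/2$, (8) yields
$$L(p)\le C\,\ell!\,m^{-\ell}\sum_{j\ge k}\frac{a^j}{j!}.\tag{9}$$
The sum is at most $(e^a-1)^k/k!$, since the Stirling numbers $S(j,k)$ are at least one for $j\ge k$. Together with $L\le K^2$, this proves the lower bound in (a).

For the lower bound in (b), let $p=C\gamma^2\le\gamma$. The assumption on $m$ gives $a\le\frac t8\ln(1/p)$.

- If $m\ge t/\sqrt p$, then (9) is at most $Cp^{t/4}e^a\le Cp^{t/8}$.
- Otherwise $a\le2K^2t\sqrt p\le k$, and (9) is at most $C(ea/k)^k\le Cp^{t/8}$ for small $p$.

In both cases $L(p)\le C\gamma^{t/8}$.

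**Step 2: linear schemes.** Assume for now that $\pi_+=1/2$ and draw the labels independently. Assign to the positions vectors $v_i\in\mathbb F_2^r$, any $k$ of which are linearly independent. Let $Z$ list the products $\prod_{i\in T}y_i$ over all $T$ with $\sum_{i\in T}v_i=0$.

Given $Z$, the labels have the form $y_i=y_i^0(-1)^{\langle u,v_i\rangle}$ with $u$ uniform. Hence the scheme is $t$-private. Writing $\nu(S)=|S|-\mathrm{rank}(v_i:i\in S)$, we have
$$\Phi(p)=\ln2\cdot\mathbb E\,\nu(S)\ge\ln2\cdot(\mathbb E|S|-r).\tag{10}$$

Choose each vector greedily to avoid all sums of at most $t$ earlier ones. This Gilbert–Varshamov construction succeeds with $r\le2+t\log_2(em/t)$. If $m\ge Ctp^{-1}\ln(1/p)$, then $mp\ge2r$, so $L(p)\ge c$ by (8) and (10). This proves the upper bound in (b) for balanced classes.

**Step 3: the BCH scheme.** We show that $L(p)\ge c_t/\Pi(c_tmp)$ for a single scheme. If $m$ is bounded in terms of $t$, releasing the product of $t+2$ labels gives $L(p)\ge p^k/m$, which suffices. So assume $m$ is large.

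Let $q$ be a power of two with $q\le m<2q$, and put
$$v_z=(1,z,z^3,\dots,z^{2\ell-1})\in\mathbb F_2\times\mathbb F_q^{\ell},\qquad z\in\mathbb F_q .$$
Here $r=1+\ell\log_2q$. Any $2\ell+1$ of these vectors are independent over $\mathbb F_2$, because the extended BCH code has distance at least $2\ell+2$ (MacWilliams and Sloane 1977).

If $k=2\ell+1$, use these vectors. If $k=2\ell$, publish a uniform $z_0$ as part of $Z$ and use the other $q-1$ vectors modulo $v_{z_0}$. In either case any $k$ vectors are independent. The remaining positions are unannotated and contribute nothing to $\Phi$, so we omit them from $S$.

*Counting zero sums.* Let $p_j$ be the probability that $j$ independent uniform vectors $v_z$ sum to zero. Fourier inversion gives
$$p_j=2^{-r}\sum_u\big(\mathbb E_z(-1)^{\langle u,v_z\rangle}\big)^j .$$
Along even $j$, this is nonincreasing and at least $2^{-r}=q^{-\ell}/2$. A zero sum of $2\ell$ terms must split into equal pairs, so $p_{2\ell}\le C_tq^{-\ell}$. For even $j\ge2\ell+2$, zero sums with a repeated term therefore have probability at most $\binom j2p_{j-2}/q\le C_tj^2q^{-\ell-1}$.

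It follows that the number $A_j$ of zero-sum $j$-sets satisfies
$$A_j\ge\frac{q^{j-\ell}}{4\,j!}\qquad\text{for }k+1\le j\le c_t\sqrt q,\quad j\equiv k+1\pmod2.\tag{11}$$
When $k=2\ell$, this holds on average over $z_0$, since each original zero-sum $(j+1)$-set contains $z_0$ with probability $(j+1)/q$. That suffices, because $\Phi$ is also an average over $z_0$.

*From zero sums to leakage.* Let $s_0=\lfloor\frac14\log_2q\rfloor$, and draw a uniform set of size $s\le s_0$ one element at a time. The vectors are distinct, so each new one lies in the span of its predecessors with conditional probability at most $2^s/(q-1-s)$. For large $q$,
$$\Pr(\nu\ge2)\le\frac{s2^s}{q-1-s}\Pr(\nu\ge1)\le2^{-s}\Pr(\nu\ge1).$$
Hence $\mathbb E[2^\nu-1]\le2\,\mathbb E\nu$ for each such $s$. The quantity $2^\nu-1$ counts the nonempty zero-sum subsets.

Now let $S$ have rate $p$, and put $a=qp$. If $a\le s_0/4$, a fixed set of size $j\le s_0/2$ lies in $S$, with $|S|\le s_0$, with probability at least $p^j/2$ by Markov's inequality. By (8), (10) and (11),
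$$L(p)\ge c\,q^{-\ell}a^{j-1}/j!$$
for every $j\le s_0/2$ allowed in (11). For $a\le2k+2$, take $j=k+1$. Otherwise take an allowed $j\in[a/2-2,a/2]$, for which $a^j/j!\ge2^{a/2-2}$. Both cases give
$$L(p)\ge c_t\,q^{-\ell}(e^{c_ta}-1)^k.$$

Since $2r\le C_ts_0$, monotonicity of $L$ extends this bound to $a\le2r$, after decreasing $c_t$. For $a\ge2r$, (8) and (10) give $L(p)\ge c$. This proves the upper bound in (a) for balanced classes.

**Step 4: general priors.** Draw the labels i.i.d. from $\pi$. Draw auxiliary signs with $\Pr(y_i'=\omega\mid y_i)=(1+\omega\xi_i/K)/2$. These signs are i.i.d. uniform, and we apply the balanced scheme to them.

For $|S|\le k$, the annotation is independent of $\mathbf y_S'$, and it is conditionally independent of $\mathbf y_S$ given $\mathbf y_S'$. So the scheme is $t$-private.

Exposure of $y_i$ at rate $p$ is a channel from $y_i'$ of strength $p/K^2$. Lemma 3 gives $\Phi_\pi(p)\ge\Phi_{1/2}(cp)$, and (8) gives $L_\pi(p)\ge cL_{1/2}(cp/2)$. Both upper bounds follow. ∎

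## H. Calculations for Table 1

**Uncertain triplets.** Following Definition 1 of Wei et al. (2025), condition three independent labels on the event that $y=y'$ or $y=y''$. We do not use the pointwise density in their Lemma 3, whose total mass $2(\pi_+^2+\pi_-^2)/(1-\pi_+\pi_-)$ exceeds one. Direct calculation gives
$$\Pr(y=1)-\pi_+=\frac{\pi_+\pi_-\Delta}{1-\pi_+\pi_-},\qquad\Pr(y'=1)=\pi_+,\qquad\Pr(y'=1\mid y=1)-\pi_+=\frac{\pi_-^2}{1+\pi_-}.$$
Thus $L(0)\asymp\Delta^2$, and $L(p)\ge cp$ for $p\le1/2$. Since $L(0)\le L(p)\le L(0)+2K^2p$, we get $L(p)\asymp\Delta^2+p$.

**Similar pairs.** Here $\Pr(y=1)-\pi_+=\pi_+\pi_-\Delta/(\pi_+^2+\pi_-^2)$, and each label determines the other. The same argument gives $L(p)\asymp\Delta^2+p$.

**Label proportions.** The posterior mean of a hidden $\xi_i$ is the average of the hidden values in its tuple. Hence $L(p)=\mathbb E[1/(1+\mathrm{Bin}(m-1,1-p))]\asymp1/m$ for $p\le1/2$.

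## I. Limitations and Future Work

The equivalence concerns balanced error up to the class names. An additional $C/\epsilon^2$ labeled examples, a number independent of $d$ and of the release, remove both restrictions from the upper bounds. Use them to estimate $\kappa(\hat f)$ by some $k_0$ within $\epsilon$. By (7) and $|\hat\kappa(f)|\le|\hat\kappa(\hat f)|$, the ratio $k_0\hat\kappa(f)/\hat\kappa(\hat f)$, with $0/0=0$, estimates every $\kappa(f)$ within $2\epsilon$. The ordinary risk is an affine function of $\kappa(f)$ and $\mathbb E_Pf$, so it is then estimated uniformly within $C\epsilon$.

The learner and the attacker both use the law of the release, and neither is claimed to run in polynomial time. Annotations that depend on the features are outside the model. The multi-class case remains open, since a release may then leak some class distinctions while hiding others.
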